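\documentclass[10pt]{article}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}

\newcommand{\vone}{\vskip 2ex}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\inp}[2]{\langle {#1},\,{#2}\rangle}
\def\noin{\noindent}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\S{{\mathbb S}}
\def\T{{\mathbb T}}
\def\PP{{\mathbb P}}
\def\cO{{\mathcal O}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\Gr{\mathrm{Gr}}
\def\tr{\mathrm{Tr}}
\def\rank{\mathrm{rank}}
\def\range{\mathrm{Range}}
\def\sym{\mathsf{sym}}
\def\sksym{\mathsf{skew\mbox{-}sym}}
\def\herm{\mathsf{Herm}}
\def\trless{\mathsf{traceless}}
\def\pf{\noindent{\bf Proof: }}
\def\eproof{$\blacksquare$\vone}

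\begin{document}

\title{\sc The price of structure in the inverse least-squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noin{\bf Abstract.} Let $\S$ be a nonzero real-linear space of real or complex $n$-by-$n$ matrices, $n\ge2.$ We define the price of $\S$ to be the worst-case ratio between the Frobenius norm of the smallest solution of $\min_{A\in\S}\|AX-B\|_F$ and that of the unstructured solution $BX^\dagger.$ We call $\S$ trivial if it only confines the range of $A$ to a fixed subspace. We show that every nontrivial $\S$ has price at least $\sqrt2.$ For $n\ge3,$ equality holds if and only if, up to a unitary left factor, $\S$ is the space of symmetric, skew-symmetric or Hermitian matrices. We also show that the price is finite if and only if $\dim \S X$ depends only on the rank of $X.$ Finally, we determine all nontrivial complex-linear spaces of finite price. Up to a nonsingular left factor, they are the symmetric, the skew-symmetric, the scalar and the traceless matrices.}

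\vone\noin{\bf Keywords.} Structured inverse least-squares, structured mapping problem, Jordan and Lie algebras, scaled projections, spaces of matrices.

\vone\noin{\bf AMS subject classification (2020):} 15A24, 15A30, 65F20, 65F35, 14J60.

\section{Introduction}
Let $\K=\R$ or $\C,$ and let $n\ge2.$ By a {\em structure} we mean a nonzero real-linear subspace $\S$ of $\K^{n\times n}.$ For $X,B\in\K^{n\times p},$ the {\em structured inverse least-squares problem} asks for
\begin{eqnarray*}
\rho^{\S}(X,B)&:=&\min\{\|AX-B\|_F: A\in\S\},\\
\sigma^{\S}(X,B)&:=&\min\{\|A\|_F: A\in\S,\ \|AX-B\|_F=\rho^{\S}(X,B)\},
\end{eqnarray*}
and for the matrix attaining the second minimum, called the {\em optimal solution}. When $\rho^\S(X,B)=0,$ this is the {\em structured mapping problem}~\cite{AAmap,MMT}. When $\S=\K^{n\times n},$ the optimal solution is $BX^\dagger.$

Higham~\cite{Hig} solved the least-squares problem for real symmetric matrices. Adhikari and Alam~\cite{AA} solved it for the Jordan and Lie algebras of unitary orthosymmetric scalar products. Their solution has a notable feature. In a singular basis of $X,$ each of its entries is a weighted mean of two entries of $BX^\dagger,$ up to sign and conjugation. Its norm is therefore at most $\sqrt2\,\|BX^\dagger\|_F,$ however ill-conditioned $X$ is and however large the residual is. Other structures behave differently. For $2$-by-$2$ diagonal matrices with $X=[1,\ \epsilon]^T$ and $B=[0,\ 1]^T,$ where $\epsilon>0,$ we have $\sigma^\S(X,B)=1/\epsilon$ although $\|BX^\dagger\|_F\le1.$ This suggests taking the structure itself as the unknown.

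\vone\noin{\sc Problem-I.} {\bf (The price of structure)} For a structure $\S\subset\K^{n\times n},$ set
$$\chi(\S):=\inf\{c\ge0:\ \sigma^\S(X,B)\le c\,\|BX^\dagger\|_F\ \mbox{ for all } p \mbox{ and all } X,B\in\K^{n\times p}\},$$
with $\inf\emptyset=\infty.$ Define $\chi_0(\S)\le\chi(\S)$ in the same way, using only pairs with $\rho^\S(X,B)=0.$ Which structures have finite price $\chi(\S)$? Which are as cheap as the Jordan and Lie algebras?

\vone
Earlier work treats individual structures. For one right-hand side and symmetric matrices, the factor $\sqrt2$ appears in the backward error analysis of Bunch, Demmel and Van Loan~\cite{BDV}, whereas Toeplitz backward errors can be far larger than unstructured ones~\cite{Var}. Discontinuities of the optimal solution are a known obstacle in structured nearness problems~\cite{GGPS}. The closest general result is the theorem of Stewart~\cite{Ste} and Todd~\cite{Tod} that weighted projections onto an arbitrary subspace are bounded uniformly over positive diagonal weights; see also~\cite{OL}. Forsgren and Sporre~\cite{FS} extended it to nonnegative combinations of finitely many fixed semidefinite weights. In {\sc Problem-I} the weight $XX^H$ ranges over the whole semidefinite cone, and boundedness turns out to be a severe restriction on the subspace.

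We call $\S$ {\em trivial} if $\S=\{A:\range(A)\subset\cW\}$ for a $\K$-subspace $\cW$ of $\K^n.$ We prove three results. First, $\chi(\S)$ is finite if and only if $\dim\S X$ depends only on $\rank(X)$ (Theorem~\ref{finite}). Second, every nontrivial structure has $\chi(\S)\ge\sqrt2,$ and for $n\ge3$ equality holds exactly for the structures of~\cite{AA} multiplied on the left by a unitary matrix (Theorem~\ref{rigid}). Thus a norm inequality, with no algebraic hypothesis beyond linearity, recovers the scalar product framework. Third, we list all complex-linear structures of finite price (Theorem~\ref{class}). For structures that are only real-linear the first two results hold, but we do not obtain such a list.

\vone\noin{\bf Notation.} We regard $\K^{n\times p}$ as a real Hilbert space with $\inp{A}{C}:=\mathrm{Re}\,\tr(C^HA).$ The adjoint of a real-linear operator $T$ is $T',$ and $\dagger$ denotes the Moore-Penrose inverse. We write $A^*$ with $*\in\{T,H\}$ for the transpose or the conjugate transpose, $\preceq$ for the semidefinite order, and $E_{ij}$ for the matrix units. All projectors are orthogonal. We put $\S X:=\{AX:A\in\S\}$ and $M\S:=\{MA:A\in\S\}.$

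\section{Structured matrices}
Let $\sym$ and $\sksym$ be the spaces of symmetric and skew-symmetric matrices in $\K^{n\times n},$ and let $\herm:=\{A\in\K^{n\times n}:A^H=A\}.$ Thus $\herm=\sym$ when $\K=\R.$ Each Jordan or Lie algebra $\S$ considered in~\cite{AA} satisfies
\be\label{proto} M\S\in\{\sym,\ \sksym,\ \herm\}\quad\mbox{for some unitary } M\in\K^{n\times n},\ee
the skew-Hermitian case being covered by a factor $i$ in $M.$ Replacing $B$ by $MB$ shows that a unitary left factor changes neither $\chi$ nor $\chi_0.$

For $i\ne j$ and $\alpha\in\K$ we have $E_{ii}(\alpha E_{ij}+\bar\alpha E_{ji})=\alpha E_{ij}.$ Hence, in every size at least two, the projectors generate the full matrix algebra as a real algebra. The trivial structures are the nonzero right ideals of this algebra. Consequently,
\be\label{triv}\S\mbox{ is trivial}\iff \S P\subset\S\ \mbox{ for every projector } P\in\K^{n\times n}.\ee

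Let $\Pi$ be the projector of $\K^{n\times n}$ onto $\S.$ For $H\in\herm,$ define a self-adjoint operator $\Phi(H)$ on $\S$ by
$$\Phi(H)A:=\Pi(AH).$$
If $W\succeq0$ then $\inp{\Phi(W)A}{A}=\|AW^{1/2}\|_F^2.$ So $\Phi(W)\succeq0,$ and its kernel is $\{A\in\S:AW=0\}.$ The map $T_X:\S\to\K^{n\times p},$ $A\mapsto AX,$ satisfies $T_X'B=\Pi(BX^H)$ and $T_X'T_X=\Phi(XX^H).$ The optimal solution is $T_X^\dagger B.$

\begin{lemma}\label{weight} The price $\chi(\S)$ is the infimum of the numbers $c$ such that
$$\|AW\|_F\le c\,\|\Phi(W)A\|_F\quad\mbox{for all } A\in\S \mbox{ and all } W\succeq0.$$
In particular, trivial structures have price $1.$
\end{lemma}

\pf Put $\Pi_W(C):=\Phi(W)^\dagger\Pi(CW).$ If $W=XX^H$ then $BX^H=BX^\dagger W,$ so $T_X^\dagger B=\Pi_W(BX^\dagger).$ Conversely, given $W$ and $C,$ the pair $X=W^{1/2},$ $B=CX$ has optimal solution $\Pi_W(C),$ and $\|BX^\dagger\|_F\le\|C\|_F.$ Hence $\chi(\S)=\sup_{W\succeq0}\|\Pi_W\|.$ The adjoint of $\Pi_W$ is $G\mapsto(\Phi(W)^\dagger G)W.$ It vanishes on the kernel of $\Phi(W)$ and maps $\Phi(W)A$ to $AW,$ which gives the formula. If $\S$ is trivial then $\Phi(W)A=AW.$ \eproof

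\begin{lemma}\label{angle} If $P$ is a projector and $\lambda\in(0,1)$ is an eigenvalue of $\Phi(P),$ then
$$\chi_0(\S)^2\ge\max\left(\frac1\lambda,\ \frac1{1-\lambda}\right).$$
Such $P$ and $\lambda$ exist whenever $\S$ is nontrivial.
\end{lemma}

\pf An eigenvector $A$ for $\lambda$ is orthogonal to the kernel of $T_P.$ So it is the optimal solution for $X=P,$ $B=AP,$ and the residual is zero. Since $\|BX^\dagger\|_F^2=\|AP\|_F^2=\lambda\|A\|_F^2,$ we get $\chi_0(\S)^2\ge1/\lambda.$ The same argument applies to the eigenvalue $1-\lambda$ of $\Phi(I-P).$

The spectrum of $\Phi(P)$ lies in $[0,1].$ If it lies in $\{0,1\},$ then each eigenvector satisfies $AP=0$ or $AP=A,$ so $\S P\subset\S.$ The last assertion follows from (\ref{triv}). \eproof

We say that a real-linear subspace $\S\subset\K^{m\times n}$ is {\bf balanced} if $\dim\S X$ depends only on $\rank(X).$ This property is preserved by nonsingular left factors. For a $\K$-subspace $V\subset\K^n,$ set
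$$\S(V):=\{A\in\S:\range(A^T)\subset V\}.$$
The kernel of $A\mapsto AX$ on $\S$ is $\S(\ker X^T).$ Hence $\S$ is balanced if and only if $\dim\S(V)$ depends only on $\dim V.$

The remaining facts are needed only for Theorem~\ref{class}. They concern algebraic vector bundles on complex projective varieties. We write $\cO$ for the trivial line bundle and $E^\vee$ for the dual of $E.$

\begin{theorem}[Lazarsfeld, {\cite[Theorem~2.2]{Laz}}; see {\cite[Theorem~1.4]{IL}}]\label{laz}
Let $E$ and $F$ be vector bundles of ranks $e$ and $f$ on a projective variety $Y,$ with $E^\vee\otimes F$ ample. If some bundle map $E\to F$ has constant rank $k\ge1,$ then $\dim Y\le e+f-2k.$
\end{theorem}

\begin{theorem}[Van de Ven, Sato; see {\cite[Chapter~I, Theorem~3.2.3]{OSS}}]\label{sato}
A vector bundle of rank less than $N$ on $\PP^N$ which has the same splitting type on every line is a direct sum of line bundles.
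\end{theorem}

We also use three standard facts about the tautological subbundle $\cU\subset\cO^n$ on the Grassmannian $\Gr(2,n)$ of planes in $\C^n,$ $n\ge3.$ Every line bundle is an integer power of the ample bundle $\det\cU^\vee.$ Every bundle map $\cU\to\cO$ is the restriction of a linear form on $\C^n.$ Finally, if $x,y$ are the Chern roots of $\cU^\vee,$ then the cohomology ring is
\be\label{coh}{\mathbb Z}[x+y,\,xy]/(h_{n-1},h_n),\qquad h_j(x,y):=\frac{x^{j+1}-y^{j+1}}{x-y}.\ee

\section{The price of structure}
We begin with a criterion for finite price.

\begin{theorem}\label{finite} For a structure $\S\subset\K^{n\times n},$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\chi(\S)<\infty.$
\item[(b)] $\chi_0(\S)<\infty.$
\item[(c)] For all $p$ and $r,$ the optimal solution is continuous on the set of pairs $X,B\in\K^{n\times p}$ with $\rank(X)=r.$
\item[(d)] The residual $\rho^\S$ is continuous on each of these sets.
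\item[(e)] $\S$ is balanced.
\end{enumerate}
\end{theorem}

\pf With $P=XX^\dagger$ we have $\dim\S X=\dim\S P=\rank\,\Phi(P).$ The projectors of a given rank form a compact connected set. So (e) holds if and only if $\rank\,\Phi(P)$ is locally constant in the projector $P.$

Clearly (a) implies (b). If (b) holds then, by Lemma~\ref{angle}, the nonzero eigenvalues of the operators $\Phi(P)$ are bounded away from zero, and (e) follows. The Moore-Penrose inverse is continuous on operators of constant rank, so (e) implies (c), which implies (d). If $\{B_j\}$ is an orthonormal basis of the real space $\K^{n\times n},$ then $\sum_j\rho^\S(P,B_j)^2$ is the codimension of $\S P.$ Hence (d) implies (e).

It remains to deduce (a) from (e). By compactness and constancy of rank, there is $\delta\in(0,1]$ such that all nonzero eigenvalues of all $\Phi(P)$ are at least $\delta.$ Let $W\succeq0$ be nonzero, with positive eigenvalues $w_1\ge\dots\ge w_r,$ and put $w_{r+1}:=0.$ Choose corresponding orthonormal eigenvectors, and let $P_k$ be the projector onto the span of the first $k$ of them. Then
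$$W=\sum_{k=1}^r(w_k-w_{k+1})P_k,\qquad W^2=\sum_{k=1}^r(w_k^2-w_{k+1}^2)P_k.$$
Let $Q_k$ be the projector of $\S$ onto the range of $\Phi(P_k).$ The kernels of the $\Phi(P_k)$ decrease with $k,$ so
$$0=:Q_0\preceq Q_1\preceq\dots\preceq Q_r,\qquad \delta Q_k\preceq\Phi(P_k)\preceq Q_k.$$
Both $AW$ and $\Phi(W)A$ vanish when $Q_rA=0.$ We may therefore restrict all operators to the range of $Q_r,$ and assume that its dimension $d$ is positive. On this space
$$D:=\sum_{k=1}^r(w_k-w_{k+1})Q_k=\sum_{k=1}^r w_k(Q_k-Q_{k-1})$$
is positive definite, and $D^2=\sum_k(w_k^2-w_{k+1}^2)Q_k.$ It follows that
\be\label{comp}\delta D\preceq\Phi(W)\quad\mbox{and}\quad\Phi(W^2)\preceq D^2.\ee
Consider
$$G:=\Phi(W)D^{-1}=\sum_{k=1}^r\Phi(P_k)\,(w_k-w_{k+1})Q_kD^{-1}.$$
The operator $(w_k-w_{k+1})Q_k$ commutes with $D$ and lies between $0$ and $D.$ So each summand is a contraction, and $\|G\|\le n.$ By (\ref{comp}), $\det G\ge\delta^d.$ Hence the smallest singular value of $G$ is at least $(\delta/n)^d.$ Using (\ref{comp}) again, we obtain
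$$\|AW\|_F=\inp{\Phi(W^2)A}{A}^{1/2}\le\|DA\|_F\le(n/\delta)^{d}\,\|\Phi(W)A\|_F.$$
By Lemma~\ref{weight}, $\chi(\S)\le(n/\delta)^{\dim\S}.$ \eproof

\begin{example}{\rm Let $n\ge3,$ and let $e$ be the vector of ones. A Toeplitz or Hankel matrix whose first and last columns vanish is zero. So if $\S$ is the space of Toeplitz, symmetric Toeplitz, circulant or Hankel matrices, then $\S(\K e_2)=0$ while $ee^T\in\S(\K e).$ Hence all five properties fail. If $\S$ is defined by a sparsity pattern, then the $\K$-dimension of $\S(\K e)$ counts the entirely free rows, and that of $\S(\K e_j)$ counts the free entries in column $j.$ So a sparsity pattern has finite price only if it is trivial.}
\end{example}

The next result identifies the cheapest nontrivial structures. Step~2 of its proof is a version, for maps defined on Hermitian matrices, of Bre\v sar's description of commuting maps~\cite{Bre}. We prove the form that we need.

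\begin{theorem}\label{rigid} Let $\S\subset\K^{n\times n}$ be a nontrivial structure. Then $\chi(\S)\ge\chi_0(\S)\ge\sqrt2.$ If $n\ge3,$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\chi(\S)=\sqrt2.$
\item[(b)] $\chi_0(\S)=\sqrt2.$
\item[(c)] $M\S\in\{\sym,\ \sksym,\ \herm\}$ for some unitary $M\in\K^{n\times n}.$
\end{enumerate}
\end{theorem}

\pf The lower bound follows from Lemma~\ref{angle}, and it shows that (a) implies (b).

Suppose that (c) holds. We may take $M=I.$ For $A\in\S$ and $W\succeq0$ we have $\Phi(W)A=\frac12(AW+W^*A),$ where $*=H$ for $\herm$ and $*=T$ otherwise. The matrices $AW$ and $W^*A$ have equal norms, and $\inp{AW}{W^*A}=\tr(A^HW^*AW)\ge0.$ Hence $\|\Phi(W)A\|_F^2\ge\frac12\|AW\|_F^2,$ and Lemma~\ref{weight} gives (a).

Now suppose that (b) holds. Let $\tau:=2\Pi-\mathrm{id}$ be the reflection in $\S.$ For $Z\in\K^{n\times n},$ define real-linear operators on $\K^{n\times n}$ by
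$$R_ZA:=AZ,\qquad L_Z:=\tau R_Z\tau.$$
We shall show that every $L_Z$ is a left multiplication, and then determine $\tau.$

\vone\noin{\em Step 1. If $P$ and $Q$ are projectors with $PQ=0,$ then $L_P$ commutes with $R_Q.$}
With respect to $\S\oplus\S^\perp,$ write
$$R_P=\left[\begin{matrix}a&b\\ b'&d\end{matrix}\right],\qquad L_P=\left[\begin{matrix}a&-b\\ -b'&d\end{matrix}\right],\qquad a=\Phi(P).$$
Since $R_P$ is idempotent, $bb'=a-a^2$ and $ab+bd=b.$ By Lemma~\ref{angle}, the spectrum of $a$ lies in $\{0,\frac12,1\}.$ Hence $(2a-1)bb'(2a-1)=0,$ which gives $ab=b/2=bd.$ Thus the diagonal and off-diagonal parts of $R_P$ commute, and so $L_P$ commutes with $R_P.$ This holds for every projector.

Put $P_1:=P,$ $P_2:=Q,$ $P_3:=I-P-Q$ and $c_{ij}:=L_{P_i}R_{P_j}-R_{P_j}L_{P_i}.$ The array $(c_{ij})$ has zero diagonal, zero row sums and zero column sums. Therefore $c_{12}=c_{23}=c_{31}=:c.$ For $i\ne j$ we have $R_{P_i}c_{ij}=0,$ because $R_{P_i}$ commutes with $L_{P_i}$ and $R_{P_i}R_{P_j}=0.$ So $R_{P_i}c=0$ for $i=1,2,3,$ and summing gives $c=0.$

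\vone\noin{\em Step 2. There are $\Lambda\in\K^{n\times n}$ and a real-linear map $\mu:\herm\to\K^{n\times n}$ such that}
\be\label{form}L_HA=\Lambda AH+\mu(H)A\qquad(H\in\herm,\ A\in\K^{n\times n}).\ee
Like any real-linear operator on $\K^{n\times n},$ $L_H$ has a unique representation
$$L_HA=\sum_{i,j}E_{ij}\left(A\,f_{ij}(H)+\bar A\,g_{ij}(H)\right),$$
where the terms $g_{ij}$ are omitted if $\K=\R.$ The matrices $f_{ij}(H),g_{ij}(H)\in\K^{n\times n}$ are real-linear in $H.$ Fix $i,j$ and a vector $v\ne0,$ and put $F:=f_{ij}(vv^H)$ and $G:=g_{ij}(vv^H).$

Since $n-1\ge2,$ the projectors $Q$ with $Qv=0$ generate the real algebra of all $Z$ with $Zv=0$ and $v^HZ=0.$ By Step~1, $L_{vv^H}$ commutes with $R_Z$ for every such $Z.$ This means that $ZF=FZ$ and $\bar ZG=GZ.$ The first relation gives
$$F=\alpha(v)\,vv^H+\beta(v)I$$
for some scalars $\alpha(v),\beta(v).$ In the second, take $Z=Q_0$ and $Z=\sqrt{-1}\,Q_0,$ where $Q_0$ is the projector onto $v^\perp.$ We get $\bar Q_0G=GQ_0=0,$ so $G=\gamma(v)\,\bar vv^H$ for a scalar $\gamma(v).$ Consequently,
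\be\label{poly}F_{12}\,(v_1\bar v_1-v_2\bar v_2)=(F_{11}-F_{22})\,v_1\bar v_2,\qquad G_{11}\,\bar v_2^{\,2}=G_{22}\,\bar v_1^{\,2}.\ee

The entries of $F$ and $G$ are linear combinations of the monomials $v_k\bar v_l.$ So (\ref{poly}) consists of polynomial identities, in $v$ if $\K=\R$ and in the independent variables $v,\bar v$ if $\K=\C.$ By the second identity, $\bar v_1^{\,2}$ divides $G_{11},$ which is linear in $\bar v.$ Thus $G_{11}=0,$ and $\gamma(v)=0$ when $v_1\neq0.$ By the first identity, $v_1\bar v_2$ divides $F_{12}.$ Thus $\alpha(v)$ equals a constant $\Lambda_{ij}$ when $v_1v_2\ne0.$ The matrices $vv^H$ with $v_1v_2\ne0$ span $\herm.$ Hence $g_{ij}=0$ and $f_{ij}(H)=\Lambda_{ij}H+\mu_{ij}(H)I$ for a real-linear scalar function $\mu_{ij}.$ This proves (\ref{form}).

\vone\noin{\em Step 3. We have $\Lambda=0.$}
Substituting (\ref{form}) in $L_H^2=L_{H^2}$ gives, for all $A,$
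$$(\Lambda^2-\Lambda)AH^2+\left(\Lambda\mu(H)+\mu(H)\Lambda\right)AH+\left(\mu(H)^2-\mu(H^2)\right)A=0.$$
Since $n\ge3,$ the matrices $I,H,H^2$ are linearly independent for a dense set of $H,$ and for these $H$ the three left coefficients vanish. By continuity, $\mu(H^2)=\mu(H)^2$ on $\herm.$ So $\mu$ maps projectors to idempotents. By connectedness, $\tr\,\mu(P)$ is the same nonnegative integer $q$ for all projectors $P$ of rank one. From $L_I=\mathrm{id}$ we get $\mu(I)=I-\Lambda.$ This idempotent has trace $nq,$ so $q\in\{0,1\}.$

If $q=0$ then $\mu=0$ and $\Lambda=I,$ so that $L_H=R_H.$ Then $\Pi$ commutes with every $R_H,$ and $\S$ is trivial by (\ref{triv}). Hence $q=1,$ which gives $\mu(I)=I$ and $\Lambda=0.$

\vone\noin{\em Step 4. Determination of $\tau.$}
We have $L_{Z_1Z_2}=L_{Z_2}L_{Z_1},$ and $\herm$ generates $\K^{n\times n}.$ So every $L_Z$ is the left multiplication by a matrix $\mu(Z),$ and the extended map $\mu$ is an anti-automorphism of the real algebra $\K^{n\times n}.$ It acts on the centre $\K I$ as the identity or as complex conjugation. Since $\K$-linear automorphisms of $\K^{n\times n}$ are inner,
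$$\mu(Z)=M^{-1}Z^*M$$
for some nonsingular $M$ and some $*\in\{T,H\},$ with $*=T$ if $\K=\R.$ For $H\in\herm$ the operator $L_H$ is self-adjoint, so $\mu(H)\in\herm.$ This says that $MM^H$ commutes with $\herm.$ After scaling, $M$ is therefore unitary.

Put $N:=M\tau(I).$ Then $\tau(Z)=\tau R_Z(I)=L_Z\tau(I)=M^{-1}Z^*N.$ The identity $\tau^2=\mathrm{id}$ becomes $M^{-1}N^*Z(M^*)^{-1}N=Z$ for all $Z,$ which forces $N=\theta M^*$ for a scalar $\theta.$ Hence $M\tau(Z)=\theta(MZ)^*,$ that is,
$$M\S=\{C\in\K^{n\times n}:C=\theta C^*\}.$$
This space is nonzero. If $*=T$ then $\theta=\pm1,$ and $M\S$ is $\sym$ or $\sksym.$ If $*=H$ then $|\theta|=1,$ and $\theta^{-1/2}M\S=\herm.$ This proves (c). \eproof

\begin{remark}{\rm The restriction $n\ge3$ is necessary. Let $\S\subset\R^{2\times2}$ consist of the multiples of rotations. For $A\in\S$ and $W\succeq0$ we have $\Phi(W)A=\frac12\tr(W)A$ and $\|AW\|_F=\|A\|_F\|W\|_F/\sqrt2\le\|A\|_F\,\tr(W)/\sqrt2.$ So $\chi(\S)=\sqrt2.$ But $\dim\S=2,$ while $\sym$ and $\sksym$ have dimensions $3$ and $1.$}
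\end{remark}

We now turn to complex-linear structures, for which mere finiteness of the price is almost as restrictive. Let $\trless:=\{A\in\C^{n\times n}:\tr A=0\}.$

\begin{theorem}\label{class} Let $\S\subset\C^{n\times n}$ be a nontrivial complex-linear structure. Then $\chi(\S)<\infty$ if and only if
$$M\S\in\{\sym,\ \sksym,\ \C I,\ \trless\}$$
for some nonsingular $M\in\C^{n\times n}.$
\end{theorem}

The proof examines the matrices of least rank in $\S.$ The use of vector bundles for spaces of matrices with rank conditions goes back to Sylvester~\cite{Syl}; see also~\cite{EM,IL}. Until the end of the proof, subspaces and dimensions are complex.

For $\S\subset\C^{m\times n},$ let $\S^\circ:=\{G:\tr(G^TA)=0\mbox{ for all }A\in\S\}.$ Let $X\in\C^{n\times k}$ have full column rank, and let $Y\in\C^{m\times k}.$ Since $\tr(G^TYX^T)=\tr((GX)^TY),$ we have
\be\label{dual}YX^T\in\S\iff Y\in(\S^\circ X)^\circ.\ee
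Thus $\dim\S(\range(X))+\dim\S^\circ X=mk.$ In particular, $\S$ is balanced if and only if $\S^\circ$ is balanced.

For a nonzero balanced $\S,$ let $k$ be the least rank of a nonzero matrix in $\S,$ and let $t\ge1$ be the common dimension of the spaces $\S(V)$ with $\dim V=k.$

\begin{lemma}\label{minrank} Let $\S\subset\C^{m\times n}$ be nonzero and balanced, with $m\le n.$ If $k\ge2,$ then $m=n,$ $t=1$ and $k\in\{2,n\}.$
\end{lemma}

\pf For $V\in\Gr(k,n),$ the space $\S(V)$ is the kernel of the natural map $\S\to\C^m\otimes(\C^n/V),$ which has constant rank. So these spaces form a vector bundle $F$ of rank $t.$ The variety $Y$ of lines in the fibres of $F$ is projective, of dimension $k(n-k)+t-1.$

Every nonzero $A\in\S(V)$ has rank exactly $k,$ and hence determines $V.$ The morphism $Y\to\PP(\S)$ is therefore injective, and so finite. It follows that the pull-back $\cO_Y(1)$ of the hyperplane bundle is ample. The tautological map $\cO_Y(-1)^n\to\cO_Y^m,$ $A\otimes z\mapsto Az,$ has constant rank $k.$ Theorem~\ref{laz} gives $k(n-k)+t-1\le m+n-2k,$ that is,
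$$(k-2)(n-k)+(t-1)+(n-m)\le0.$$
For $k\ge2$ the three terms are nonnegative, so all of them vanish. \eproof

\begin{lemma}\label{rank1} Let $\S\subset\C^{n\times n}$ be balanced with $k=1.$ Then $\S$ is trivial, or $\S^\circ$ is spanned by a nonsingular matrix, or $\S\supset N\,\sym$ for a nonsingular $N.$
\end{lemma}

\pf For $y\ne0,$ the space $\cW_y:=\{w:wy^T\in\S\}$ has dimension $t.$ If $t=n$ then $\S=\C^{n\times n}.$ So let $t<n.$

Suppose first that $\cW_y=\cW$ is independent of $y.$ Then $\S$ contains every matrix with range in $\cW.$ Choose $K\in\C^{(n-t)\times n}$ with kernel $\cW.$ If $A\in\S$ then $K^\dagger KA\in\S,$ so $K$ maps $\S(V)$ onto $(K\S)(V).$ Hence $\dim(K\S)(V)=\dim\S(V)-t\dim V.$ Thus $K\S$ is balanced and contains no matrix of rank one. By Lemma~\ref{minrank}, $K\S=0,$ and $\S$ is trivial. From now on we assume that $\cW_y$ is not constant.

Next, suppose that $t=1.$ Then $[y]\mapsto\cW_y$ is a nonconstant morphism $\PP^{n-1}\to\PP^{n-1}.$ It is given by forms of some degree $e\ge1$ with no common zero, and its general fibre has $e^{n-1}$ points. But the condition $wy^T\in\S$ is linear in $y,$ so every fibre is a linear subspace. Hence $e=1,$ and $\cW_y=\C Ny$ for a nonsingular $N.$ So $\S$ contains all the matrices $Nyy^T,$ and these span $N\,\sym.$

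Finally, suppose that $t\ge2.$ By (\ref{dual}), $E_y:=\S^\circ y$ is the annihilator of $\cW_y.$ These spaces form a subbundle $E\subset\cO^n$ of rank $n-t<n-1$ on $\PP^{n-1},$ and $E$ is a quotient of $\S^\circ\otimes\cO(-1).$ As in~\cite[Lemma~2]{EM}, it follows that the restriction of $E$ to a line has summands of degrees $0$ and $-1$ only, with multiplicities fixed by $c_1(E).$ By Theorem~\ref{sato}, $E\cong\cO^a\oplus\cO(-1)^b.$ So there are vectors $u_i$ and matrices $G_j$ such that
$$u_1,\dots,u_a,\ G_1y,\dots,G_by$$
is a basis of $E_y$ for every $y\ne0.$ Since $E_y$ is not constant, $b\ge1,$ and $G_1$ must be nonsingular. If $a\ge1,$ then $y=G_1^{-1}u_1$ contradicts linear independence. If $b\ge2,$ so does an eigenvector $y$ of $G_1^{-1}G_2.$ Hence $E_y=\C G_1y.$ For $G\in\S^\circ,$ every nonzero vector is then an eigenvector of $G_1^{-1}G.$ Therefore $\S^\circ=\C G_1.$ \eproof

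\begin{lemma}\label{rank2} Let $\S\subset\C^{n\times n}$ be balanced with $k=2<n.$ Then $\S\supset N\,\sksym$ for a nonsingular $N.$
\end{lemma}

\pf By Lemma~\ref{minrank} and its proof, the spaces $\S(V)$ form a line bundle $F$ on $\Gr(2,n),$ and $F^\vee$ is ample. So $F\cong(\det\cU)^a$ with $a\ge1.$ Put $b:=a-1.$ A nonzero element of $\S(V)\subset\C^n\otimes V$ has rank two, so it defines an injective map $V^\vee\to\C^n.$ Hence
$$\cV:=F\otimes\cU^\vee\cong\cU\otimes(\det\cU)^b$$
embeds as a subbundle of $\cO^n.$ The Chern roots of $\cV^\vee$ are $ax+by$ and $bx+ay.$ The quotient $\cO^n/\cV$ has rank $n-2,$ so its Chern class $h_{n-1}(ax+by,\,bx+ay)$ vanishes. By (\ref{coh}), this polynomial equals $\lambda h_{n-1}(x,y)$ for an integer $\lambda.$ Multiplying by $(ax+by)-(bx+ay)=x-y$ gives
$$(ax+by)^n-(bx+ay)^n=\lambda(x^n-y^n).$$
The coefficient of $x^{n-1}y$ yields $ab\,(a^{n-2}-b^{n-2})=0.$ As $a>b\ge0$ and $n\ge3,$ we conclude that $b=0.$

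Identify $F$ with $\det\cU,$ and identify $\cV$ with $\cU$ through $(u\wedge v)\otimes\xi\mapsto\xi(v)u-\xi(u)v.$ The embedding $\cV\to\cO^n$ is then the restriction to $\cU$ of a constant matrix $N.$ This matrix is injective on every plane, so it is nonsingular. The element of $\S$ corresponding to $u\wedge v$ maps $z$ to $N((v^Tz)u-(u^Tz)v).$ Thus $N(uv^T-vu^T)\in\S$ for all $u,v.$ \eproof

\noin{\bf Proof of Theorem~\ref{class}: } By Theorem~\ref{finite}, we must determine the balanced structures. We have $\sym^\circ=\sksym,$ $(\C I)^\circ=\trless$ and $(M\S)^\circ=M^{-T}\S^\circ.$ So the family described in the theorem is closed under $\S\mapsto\S^\circ$ and under nonsingular left factors. Its members are balanced, because $\dim\sym(V)={\dim V+1\choose2}$ and $\dim(\C I)X=1$ for $X\ne0.$

Conversely, let $\S$ be balanced and nontrivial. If $\S$ or $\S^\circ$ is spanned by a nonsingular matrix, then $\S$ belongs to the family. Assume that neither is. By Lemma~\ref{minrank}, each of $\S$ and $\T:=\S^\circ\ne0$ then has least rank at most $2$ and less than $n.$ By Lemmas~\ref{rank1} and~\ref{rank2}, we may assume after a left multiplication that $\S$ contains $\sym$ or $\sksym.$ Then $\T\subset\sksym$ or $\T\subset\sym.$

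If $\T\subset\sksym,$ its least rank is $2,$ so $\T(V)\ne0$ for every plane $V.$ If $u,v$ is a basis of $V,$ then $\sksym(V)$ is spanned by $uv^T-vu^T.$ Hence $\T=\sksym.$ Similarly, if $\T\subset\sym$ has least rank $1,$ then it contains every $yy^T,$ and $\T=\sym.$

In the remaining case, $\T\subset\sym$ has least rank $2<n.$ Lemma~\ref{rank2} gives a nonsingular $N$ such that every $N(uv^T-vu^T)$ is symmetric. Comparing the ranges of this matrix and its transpose shows that $NV=V$ for every plane $V.$ Since $n\ge3,$ $N$ fixes every line and is scalar. Then $\sksym\subset\sym,$ which is false. \eproof

The scalar and traceless matrices drop out if the price is required to stay small as $n$ grows.

\begin{corollary}\label{small} If $\S\subset\C^{n\times n}$ is a complex-linear structure with $1<\chi(\S)<\sqrt n,$ then $M\S\in\{\sym,\ \sksym\}$ for some nonsingular $M.$
\end{corollary}

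\pf Otherwise, by Lemma~\ref{weight} and Theorem~\ref{class}, $\S$ equals $\C N$ or $(\C N)^\perp$ for a nonsingular $N$ with $\|N\|_F=1.$ Choose $P=E_{jj}$ such that $\lambda:=\|NP\|_F^2\in(0,1/n].$ In the first case, $\Phi(P)N=\lambda N.$ In the second, $A:=NP-\lambda N$ is a nonzero element of $\S,$ and $\Phi(P)A=(1-\lambda)A.$ In both cases Lemma~\ref{angle} gives $\chi(\S)\ge\sqrt n.$ \eproof

\begin{remark}{\rm Complex linearity is essential in Theorem~\ref{class}. A structure that is invariant under all similarities by unitary matrices in $\K^{n\times n}$ is balanced, since these matrices act transitively on subspaces of each dimension. For instance, the traceless real symmetric matrices and the traceless Hermitian matrices have finite price. We leave open the classification of all balanced real-linear structures.}
\end{remark}

\vone\noin{\bf Conclusion.} A structure has finite price exactly when it is balanced (Theorem~\ref{finite}), and the balanced complex-linear structures form a short explicit list (Theorem~\ref{class}). For $n\ge3,$ the Jordan and Lie algebras of unitary orthosymmetric scalar products are, up to unitary left factors, precisely the nontrivial structures of least price (Theorem~\ref{rigid}).

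\begin{thebibliography}{99}
\bibitem{AAmap} B.~Adhikari and R.~Alam, {\em Structured mapping problems for linearly structured matrices}, arXiv:1309.2522, 2013.
\bibitem{AA} B.~Adhikari and R.~Alam, {\em Structured inverse least-squares problem for structured matrices}, arXiv preprint, January 2015.
\bibitem{Bre} M.~Bre\v sar, {\em Centralizing mappings and derivations in prime rings}, J. Algebra, 156 (1993), pp.~385--394.
\bibitem{BDV} J.~R.~Bunch, J.~W.~Demmel and C.~F.~Van Loan, {\em The strong stability of algorithms for solving symmetric linear systems}, SIAM J. Matrix Anal. Appl., 10 (1989), pp.~494--499.
\bibitem{EM} Ph.~Ellia and P.~Menegatti, {\em Spaces of matrices of constant rank and uniform vector bundles}, arXiv:1508.00209, 2015.
\bibitem{FS} A.~Forsgren and G.~Sporre, {\em On weighted linear least-squares problems related to interior methods for convex quadratic programming}, SIAM J. Matrix Anal. Appl., 23 (2001), pp.~42--56.
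\bibitem{GGPS} M.~Gnazzo, N.~Guglielmi, F.~Poloni and S.~Sicilia, {\em Structured distance to singularity as a nonlinear system of equations}, arXiv:2603.05419, 2026.
\bibitem{Hig} N.~J.~Higham, {\em The symmetric Procrustes problem}, BIT, 28 (1988), pp.~133--143.
\bibitem{IL} B.~Ilic and J.~M.~Landsberg, {\em On symmetric degeneracy loci, spaces of symmetric matrices of constant rank and dual varieties}, Math. Ann., 314 (1999), pp.~159--174.
\bibitem{Laz} R.~Lazarsfeld, {\em Some applications of the theory of positive vector bundles}, in Complete Intersections, Lecture Notes in Math. 1092, Springer, 1984, pp.~29--61.
\bibitem{MMT} D.~S.~Mackey, N.~Mackey and F.~Tisseur, {\em Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras}, SIAM J. Matrix Anal. Appl., 29 (2008), pp.~1389--1410.
\bibitem{OSS} C.~Okonek, M.~Schneider and H.~Spindler, {\em Vector Bundles on Complex Projective Spaces}, Birkh\"auser, 1980.
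\bibitem{OL} D.~P.~O'Leary, {\em On bounds for scaled projections and pseudoinverses}, Linear Algebra Appl., 132 (1990), pp.~115--117.
\bibitem{Ste} G.~W.~Stewart, {\em On scaled projections and pseudoinverses}, Linear Algebra Appl., 112 (1989), pp.~189--193.
\bibitem{Syl} J.~Sylvester, {\em On the dimension of spaces of linear transformations satisfying rank conditions}, Linear Algebra Appl., 78 (1986), pp.~1--10.
\bibitem{Tod} M.~J.~Todd, {\em A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm}, Oper. Res., 38 (1990), pp.~1006--1018.
\bibitem{Var} J.~M.~Varah, {\em Backward error estimates for Toeplitz systems}, SIAM J. Matrix Anal. Appl., 15 (1994), pp.~408--417.
\end{thebibliography}

\end{document}
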